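# Adversarial Learning Guarantees for a Rectified Linear Unit That Are Tight on Every Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Rademacher complexity controls how well robustness on a training sample carries over to new data. For linear hypotheses it is known on every sample up to a constant factor. For a single rectified linear unit (ReLU), Awasthi, Frank and Mohri (2020) proved data-dependent upper and lower bounds and asked how close they are.

We determine this complexity on every sample, up to logarithmic factors, for all $\ell_p$ weight constraints and all $\ell_r$ perturbations. On negative examples the earlier upper bound is tight within a factor of 12. On positive examples neither earlier bound is tight, and the answer is given by the spread of the points that two weight vectors activate together. For dual norms and data of radius $2\epsilon$, the earlier lower bound loses a worst-case factor of $m^{\alpha(r)}$ on $m$ examples, up to logarithms. We compute $\alpha(r)$ for all $r$; it equals $1/4$ for $r\ge2$. Finally, with $\ell_2$ weights and $\ell_\infty$ perturbations, no polynomial-time bound is always within a factor $m^{1/2-\eta}$ of the truth unless P = NP.

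## 1. Introduction

A classifier that resists perturbations of its training points need not resist perturbations of test points. Khim and Loh (2018) and Yin et al. (2019) showed that the difference is controlled by an adversarial version of the empirical Rademacher complexity. This quantity adapts to the sample at hand, so one would like bounds on it that are accurate for each sample.

For linear hypotheses, Awasthi et al. (2020) obtained such bounds for all norms. They then turned to a single ReLU. Their upper bound discards the points that no weight vector can activate and treats the unit as linear on the others. Their lower bound uses one weight vector and the points it activates. They left open how far apart the two bounds are.

The difficulty is that an attack on a positive example acts as a negative bias. Different weights then activate different, possibly very small, parts of the sample. The upper bound ignores this effect, while the lower bound ignores the freedom to choose among exponentially many active sets.

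**Our Contributions.** We show that two weight vectors suffice. Up to logarithmic factors, the complexity of the positive examples is the earlier lower bound plus an explicit supremum over pairs of weights (Theorem 1). This holds for every sample and all $p,r\in[1,\infty]$, with absolute constants.

For $\ell_\infty$ perturbations the result is especially simple: the earlier lower bound becomes tight once its sum over coordinates is moved outside the square root. For Euclidean norms we obtain a dimension-free formula. The same quantity gives the best possible bound of the form $Q/\rho$ on the Rademacher complexity of the robust $\rho$-margin loss of linear hypotheses.

We then establish the limits of simpler bounds. Theorem 2 gives the exact exponent of the loss in the earlier lower bound, with transitions at $r=3/2$ and $r=2$. Theorem 3 shows that, unless P = NP, every efficiently computable replacement for the earlier upper bound loses a polynomial factor on some samples.

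**Comparison with Prior Work.** To our knowledge, the bounds of Awasthi et al. (2020) have remained the best data-dependent bounds for this class. Mustafa et al. (2022) and Xiao et al. (2024; 2026) treat deep networks in terms of norms of the weights and the data, and Chu (2026) bounds the gap between adversarial and standard complexities. Without an adversary, Awasthi et al. (2024) and Li et al. (2026) exploit a limit on the number of active units. These works do not give a matching lower bound on each sample. The theorem of Bednorz and Latała (2014) characterizes every Rademacher average, but through an optimal decomposition and chaining of the whole class.

Our upper bound combines several classical tools. Comparing two functions through the set where one exceeds the other goes back to Yatracos (1985). We also use Maurey's sampling argument (Pisier, 1981), including its form for a finite family of tests (see Blum et al., 2008), and the Mazur map $t\mapsto t|t|$. Standard covering arguments sparsify each weight vector (Zhang, 2002). We sparsify the difference of two weight vectors, and only need its sign to be accurate where one of the two is active.

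## 2. Notation and Preliminaries

The sample is $\mathcal S=((x_1,y_1),\dots,(x_m,y_m))$, with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. We write $I_\pm=\{i:y_i=\pm1\}$. We fix $\epsilon>0$ and $p,r\in[1,\infty]$, with conjugates $p^*,r^*$, and put
$$B=\max_i\|x_i\|_{p^*},\qquad \kappa=\sup_{\|w\|_p\le1}\|w\|_{r^*}=\max(1,d^{1-1/p-1/r}).$$
For $T\subseteq[m]$, the group norm $\|X_T^\top\|_{2,p^*}$ is the $\ell_{p^*}$ norm of the vector with entries $(\sum_{i\in T}x_{ij}^2)^{1/2}$. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ may depend on $r$.

For bounded $V\subseteq\mathbb R^n$, let $\operatorname{Rad}(V)=\mathbb E\sup_{v\in V}\langle\sigma,v\rangle$, where $\sigma$ is uniform on $\{\pm1\}^n$. Let $N(V,\delta)$ be the Euclidean covering number. We use four standard facts.

- **(F1)** $\operatorname{Rad}$ is subadditive and invariant under $V\mapsto-V$. It does not increase when 1-Lipschitz functions are applied to the coordinates (Ledoux and Talagrand, 1991).
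- **(F2)** $\|v\|_2/\sqrt2\le\mathbb E|\langle\sigma,v\rangle|\le\|v\|_2$ (Haagerup, 1981).
- **(F3)** $\mathbb E\|\sum_{i\in T}\sigma_ix_i\|_{p^*}\le\sqrt{2\log(2d)}\,\|X_T^\top\|_{2,p^*}$. This follows by applying Massart's lemma (Mohri et al., 2018) to the $d$ normalized coordinates.
- **(F4)** If $V$ lies in the ball of radius $M$ about the origin and $0<a\le M$, then $\operatorname{Rad}(V)\le4a\sqrt n+12\int_a^M\sqrt{\log N(V,\delta)}\,d\delta$ (Dudley's bound; see Srebro et al., 2010).

**The Perturbed Unit.** Let $\mathcal G_p=\{(x,y)\mapsto y\langle w,x\rangle_+:\|w\|_p\le W\}$. Under the worst perturbation of $\ell_r$ norm at most $\epsilon$, the input and output of the unit on example $i$ are
$$z_i(w)=\langle w,x_i\rangle-\epsilon y_i\|w\|_{r^*},\qquad g_i(w)=z_i(w)_+.$$
The *active set* of $w$ is $T_w=\{i:z_i(w)>0\}$. Define
$$R_T=\mathbb E\sup_{\|w\|_p\le1}\sum_{i\in T}\sigma_ig_i(w),\qquad L_T=\sup_{\|s\|_p\le1}\Big(\sum_{i\in T}g_i(s)^2\Big)^{1/2},$$
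and omit the subscript when $T=[m]$. The adversarial Rademacher complexity is
$$\widetilde{\mathfrak R}_{\mathcal S}(\mathcal G_p)=\frac Wm R,$$
so we work with $R$. By (F1), $R_T$ increases with $T$ and $R\le R_{I_+}+R_{I_-}$. The variant $(y\langle w,x\rangle)_+$ of the class is covered by using the sample $(y_ix_i,+1)$.

The proofs of Theorems 5 and 6 of Awasthi et al. (2020) give
$$\frac{L_T}{2\sqrt2}\le R_T\le U(T):=\mathbb E\Big\|\sum_{i\in T}\sigma_ix_i\Big\|_{p^*}+\frac{\epsilon\kappa}{2}\sqrt{|T|}.\tag{1}$$
The left inequality is (F2) applied to the two vectors $0$ and $g(s)$, and the right one follows from (F1). They apply the upper bound after deleting the positive examples with $\|x_i\|_r\le\epsilon$. We assume $L>0$, since otherwise $R=0$.

## 3. Adversarial Rademacher Complexity of a ReLU on a Fixed Sample

### 3.1 Arbitrary Norms

We measure the spread of coordinate $j$ on a set $T$ by
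$$\operatorname{dev}_j(T)=\min_{t\in\mathbb R}\Big(\sum_{i\in T}(x_{ij}-t)^2\Big)^{1/2}.$$
This increases with $T$, and the minimum is attained at the $j$th coordinate of the mean $\bar x_T$. For two weight vectors, let
$$T_{s,s'}=\big\{i\in I_+:\ \min(\langle s,x_i\rangle,\langle s',x_i\rangle)>\epsilon\max(\|s\|_{r^*},\|s'\|_{r^*})\big\}.$$
When $\|s\|_{r^*}=\|s'\|_{r^*}$, these are exactly the positive examples active at both. Define
$$\Psi=\sup_{\|s\|_p,\|s'\|_p\le1}\ \sum_{j=1}^d|s_j-s'_j|\,\operatorname{dev}_j(T_{s,s'}).$$

**Theorem 1.** *Let $\Lambda=\log^3(2m+2mB/L)\sqrt{\log(2md)}$. For all $p,r\in[1,\infty]$ and every sample,*
$$\frac{U(I_-)+L+\Psi}{100}\ \le\ R\ \le\ U(I_-)+C\Lambda\,(L+\Psi).$$
*Moreover, $U(I_-)/12\le R_{I_-}\le U(I_-)$. The upper bound on $R$ remains valid if $L$ is replaced throughout by any larger number.*

The two labels thus behave differently. On negative examples the ReLU is as complex as a linear function, including the dimension-dependent term $\epsilon\kappa$. On positive examples, only sets of points that can be active together matter.

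The ratio $B/L$ compares the size of the data with the size of the attainable outputs. Appendix E shows that neither the dependence on this ratio nor the factor $\sqrt{\log d}$ can be removed in general.

### 3.2 Perturbations in $\ell_\infty$ and $\ell_2$

For $r=\infty$, put $A_{ij}(s)=s_jx_{ij}-\epsilon y_i|s_j|$. The earlier lower bound is then
$$L=\sup_{\|s\|_p\le1}\Big(\sum_{i\in T_s}\Big(\sum_jA_{ij}(s)\Big)^2\Big)^{1/2}.$$

**Corollary 1.** *Let $r=\infty$ and $p\in[1,\infty]$. Then $\Gamma_\infty/60\le R\le C\Lambda\Gamma_\infty$, where*
$$\Gamma_\infty=\sup_{\|s\|_p\le1}\sum_j\Big(\sum_{i\in T_s}A_{ij}(s)^2\Big)^{1/2}.$$

In the Euclidean case the logarithms depend only on the sample size.

**Corollary 2.** *Let $p=r=2$. Then $c\,\Gamma_2\le R\le C\log^{7/2}(2m)\,\Gamma_2$, where $\Gamma_2=(\sum_{i\in I_-}\|x_i\|_2^2)^{1/2}+L+\Psi_2$ and*
$$\Psi_2^2=\sup_{\|s\|_2=1,\ 0<\delta\le1}\ \delta\sum_{i\in I_+:\ \langle s,x_i\rangle\ge(1+\delta)\epsilon}\big(\|x_i\|_2^2-\epsilon^2\big).$$

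This formula shows what a single weight vector misses. A point with relative margin $\delta$ enters $L^2$ with weight $\delta^2$, but it enters $\Psi_2^2$ with weight $\delta$. The reason is that the weights can turn through an angle $\sqrt\delta$ at a cost of only $\delta$ in norm.

### 3.3 Margin Bounds for Linear Hypotheses

Let $R^\circ$ be the value of $R$ for the sample $(y_ix_i,+1)$. The margin loss is $\Phi_\rho(t)=1-\min(t_+,\rho)/\rho$, and the robust margin of a linear hypothesis is $t=y_i\langle w,x_i\rangle-\epsilon\|w\|_{r^*}$. By (F1), the robust margin losses with $\|w\|_p\le W$ have empirical Rademacher complexity at most $WR^\circ/(\rho m)$. Equality holds for $\rho\ge WB$.

Hence $WR^\circ/m$ is the smallest $Q$ such that this complexity is at most $Q/\rho$ for all $\rho$, and Theorem 1 determines it up to logarithms. For the sample $(y_ix_i,+1)$, each of $B$, $L$ and $\Psi/2$ is at most $\|X^\top\|_{2,p^*}$. So the term $\epsilon\kappa$, which is unavoidable for the robust margins themselves, is absent for the margin loss.

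### 3.4 Proof Sketch of Theorem 1

We state three lemmas here and give the full proof in Appendix A. The first yields all our lower bounds. If the inputs at two weights have a nonnegative sum, their difference can be recovered from the two outputs and that sum.

**Lemma 1.** *Let $T\subseteq[m]$. Consider a nonempty family of pairs $(v,v')$, all with the same sum $v+v'$, such that $\|v\|_p,\|v'\|_p\le2$ and $z_i(v)+z_i(v')\ge0$ for all $i\in T$. Then the vectors $b=\frac12(z_i(v)-z_i(v'))_{i\in T}$ satisfy*
$$\|b\|_2\le8R_T,\qquad \operatorname{Rad}(\{b\})\le21R_T.$$

Applying this to all ways of exchanging coordinates between $s$ and $s'$ gives $\Psi\le CR$.

For the upper bound, a sparse approximation of $w$ could activate many examples outside $T_w$, and $\Psi$ gives no control over those. We therefore work with pairs. Say that $\mathcal H\subseteq\{\pm1\}^n$ *orders $V\subseteq\mathbb R^n$ with error $\eta$* if for all $v,v'\in V$ there is $h\in\mathcal H$ with
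$$\sum_{i:\ h_i(v_i-v'_i)<0}(v_i-v'_i)^2\le\eta^2.$$

**Lemma 2.** *If $\mathcal H$ orders $V\subseteq\mathbb R^n$ with error $\delta/32$, then*
$$\log N(V,\delta)\le\log N(V,2\delta)+C\log(2|\mathcal H|)\log(2n).$$

Let $V_\lambda=\{(g_i(w))_{i\in I_+}:\|w\|_p\le1,\ \|w\|_{r^*}=\lambda\}$. Let $\mathcal H_n$ consist of the patterns $(\operatorname{sgn}\langle u,x_i\rangle)_{i\in I_+}$, where $u$ has at most $n$ nonzero entries and $\operatorname{sgn}0=1$.

**Lemma 3.** *For all integers $k,J\ge1$, the family $\mathcal H_{k(2J+2)}$ orders $V_\lambda$ with error $4J\Psi/\sqrt k+2^{1-J}B\sqrt m$.*

Together these bound $\log N(V_\lambda,\delta)$ by $(L+\Psi)^2/\delta^2$ times logarithms, and (F4) finishes the proof.

## 4. Limits of Simpler Bounds

The upper bound in (1) can be loose by a factor of order $\sqrt m$. Take $p=r=2$ and positive examples $x_i=2\epsilon e_i$. At most three are active at once, so $R\le3\epsilon$, whereas $U([m])\ge2\epsilon\sqrt m$.

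The lower bound always satisfies $R\le\sqrt m\,L$. This order is attained by orthonormal points when $\epsilon$ is negligible. The next theorem gives the exact exponent when the perturbation is comparable to the data. Set
$$\alpha(r)=\begin{cases}1/2&1\le r\le3/2,\\[2pt] \dfrac3{2r}-\dfrac12&3/2\le r\le2,\\[6pt] 1/4&2\le r\le\infty.\end{cases}$$

**Theorem 2.** *Let $p=r^*$. Every sample with $\max_i\|x_i\|_r=2\epsilon$ satisfies*
$$R\le C_r\log^3(2m)\sqrt{\log(2md)}\;m^{\alpha(r)}L.$$
*For every $m$ there is such a sample, with $d\le2m$, for which $R\ge c_r\,m^{\alpha(r)}L$.*

For fixed $p>1$, the complexity of linear hypotheses is given up to a constant by a group norm and the term $\epsilon\kappa$ (Awasthi et al., 2020). One might hope for an equally computable expression here. The following theorem rules this out.

**Theorem 3.** *Fix $r=\infty$, $1<p\le\infty$ and $\eta>0$. Unless P = NP, no polynomial-time algorithm always outputs a number $\widehat R$ with*
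$$R\le\widehat R\le m^{1/p^*-\eta}R.$$
*This holds even if $\epsilon=1$, $d=m$, all labels are positive and $x_i\in\{0,1,2\}^d$.*

The proofs are in Appendices C and D.

## 5. Conclusion

We have characterized the adversarial Rademacher complexity of a ReLU on every sample and for all norms, up to logarithmic factors. The earlier upper bound is essentially exact on negative examples. On positive examples the answer requires a second weight vector, and it can be hard to approximate. We have not optimized the powers of $\log m$. It remains open whether a formula of this kind exists for networks with several units, where the optimal perturbation has no closed form.

## References

- Awasthi, P., Dikkala, N., Kamath, P., and Meka, R. Learning neural networks with sparse activations. *COLT*, 2024.
- Awasthi, P., Frank, N., and Mohri, M. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020. arXiv:2004.13617.
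- Bednorz, W. and Latała, R. On the boundedness of Bernoulli processes. *Ann. of Math.*, 2014.
- Blum, A., Ligett, K., and Roth, A. A learning theory approach to non-interactive database privacy. *STOC*, 2008.
- Chu, H. T. M. Concave certificates: geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311, 2026.
- Haagerup, U. The best constants in the Khintchine inequality. *Studia Math.*, 1981.
- Hanner, O. On the uniform convexity of $L^p$ and $l^p$. *Ark. Mat.*, 1956.
- Khim, J. and Loh, P.-L. Adversarial risk bounds via function transformation. Preprint, 2018.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Li, X., Sha, Z., Jiang, J., Gao, J., and Han, A. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- Mohri, M., Rostamizadeh, A., and Talwalkar, A. *Foundations of Machine Learning*. MIT Press, 2018.
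- Mustafa, W., Lei, Y., and Kloft, M. On the generalization analysis of adversarial learning. *ICML*, 2022.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. *NIPS*, 2010.
- Tan, J. Inapproximability of maximum weighted edge biclique and its applications. *TAMC*, 2008.
- Xiao, J., Fan, Y., Sun, R., and Luo, Z.-Q. Adversarial Rademacher complexity of deep neural networks. *JMLR*, 2026.
- Xiao, J., Sun, R., Long, Q., and Su, W. J. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
- Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
- Yin, D., Ramchandran, K., and Bartlett, P. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.
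- Zhang, T. Covering number bounds of certain regularized linear function classes. *JMLR*, 2002.
- Zuckerman, D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## Appendix A. The General Characterization [Proof of Theorem 1]

### A.1 Lower Bounds

*Proof of Lemma 1.* Put $a_i=\frac12(z_i(v)+z_i(v'))\ge0$, so that $z_i(v)=a_i+b_i$ and $z_i(v')=a_i-b_i$. Then $|b_i|\le\max(g_i(v),g_i(v'))$. By homogeneity and (1), $\|b\|_2\le2\sqrt2L_T\le8R_T$.

Since $a_i\ge0$, we have $(-z_i(v))_+=(z_i(v')-2a_i)_+=(g_i(v')-2a_i)_+$. Therefore
$$b_i=g_i(v)-\big(g_i(v')-2a_i\big)_+-a_i,$$
and (F1) gives $\operatorname{Rad}(\{b\})\le4R_T+3\operatorname{Rad}(\{a\})$.

Because $v+v'$ is fixed, the vectors $a$ lie on a line with direction $(y_i)_{i\in T}$. Also $0\le a_i\le\frac12(g_i(v)+g_i(v'))$, so $\|a\|_2\le2L_T$. They thus lie on a segment of length at most $4L_T$, and (F2) gives $\operatorname{Rad}(\{a\})\le2L_T$. Finally, $4R_T+6L_T\le21R_T$ by (1). ∎

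**Negative examples.** Apply Lemma 1 to $T=I_-$ and the pairs $(v,-v)$ with $\|v\|_p\le2$. Here $z_i(v)+z_i(-v)=2\epsilon\|v\|_{r^*}\ge0$ and $b_i=\langle v,x_i\rangle$. We obtain
$$2\,\mathbb E\Big\|\sum_{i\in I_-}\sigma_ix_i\Big\|_{p^*}\le21R_{I_-}.$$
If $\|s\|_p=1$ and $\|s\|_{r^*}=\kappa$, then $g_i(s)+g_i(-s)\ge2\epsilon\kappa$ on $I_-$. Hence
$$\epsilon\kappa\sqrt{|I_-|}\le L_{I_-}\le L.\tag{2}$$
With (1), this gives $U(I_-)\le(10.5+\sqrt2)R_{I_-}\le12R_{I_-}$.

**Positive examples.** Fix $s,s'$ in the unit $\ell_p$ ball with $T=T_{s,s'}\ne\emptyset$, and let $\lambda=\max(\|s\|_{r^*},\|s'\|_{r^*})$. For $\xi\in\{\pm1\}^d$, set $(v_j,v'_j)=(s_j,s'_j)$ if $\xi_j=1$ and $(v_j,v'_j)=(s'_j,s_j)$ otherwise. Then $v+v'=s+s'$ and $\|v\|_p,\|v'\|_p\le2$. For $r^*<\infty$,
$$\|v\|_{r^*}^{r^*}+\|v'\|_{r^*}^{r^*}=\|s\|_{r^*}^{r^*}+\|s'\|_{r^*}^{r^*}\le2\lambda^{r^*}.$$
By convexity, $\|v\|_{r^*}+\|v'\|_{r^*}\le2\lambda$, and this is immediate for $r^*=\infty$. So $z_i(v)+z_i(v')\ge0$ on $T$, and Lemma 1 applies.

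Let $\bar b$ be the mean of the coordinates of $b$. The norm terms in $b_i$ do not depend on $i\in T$, so
$$b_i-\bar b=\tfrac12\sum_j\xi_j(s_j-s'_j)(x_{ij}-\bar x_{T,j}).$$
Also $\operatorname{Rad}(\{\bar b\mathbf 1\})\le\sup|\bar b|\sqrt{|T|}\le\sup\|b\|_2\le8R$. Maximizing over $\xi$ and using (F2),
$$\frac1{2\sqrt2}\sum_j|s_j-s'_j|\operatorname{dev}_j(T)\le\operatorname{Rad}(\{b-\bar b\mathbf 1\})\le29R.$$
Thus $\Psi\le83R$. Since $U(I_-)\le12R$ and $L\le3R$, the lower bound of Theorem 1 follows.

### A.2 Upper Bounds

*Proof of Lemma 2.* It suffices to bound the size of a set $P\subseteq V$ that lies in a ball of radius $2\delta$ and has pairwise distances greater than $\delta$. Translate and rescale so that the ball is centered at $0$ and $\delta=1$.

Define $\mu(v)_i=v_i|v_i|$, so that $\|\mu(v)\|_1\le4$ on $P$. For real $a,b$, the number $a|a|-b|b|$ has the sign of $a-b$, and
$$\tfrac12(a-b)^2\le\big|a|a|-b|b|\big|\le|a-b|(|a|+|b|).$$
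Take distinct $v,v'\in P$, choose $h\in\mathcal H$ for this pair, and let $E=\{i:h_i(v_i-v'_i)<0\}$. By Cauchy–Schwarz,
$$\begin{aligned}\langle h,\mu(v)-\mu(v')\rangle&=\|\mu(v)-\mu(v')\|_1-2\sum_{i\in E}|\mu(v)_i-\mu(v')_i|\\&\ge\frac12-2\cdot\frac1{32}\cdot4=\frac14.\end{aligned}\tag{3}$$

Each $\mu(v)$ is the mean of a random vector with values in $\{0,\pm4e_1,\dots,\pm4e_n\}$. Let $\hat\mu$ be the average of $t$ independent copies. For fixed $h$, Hoeffding's inequality gives
$$\Pr\big[|\langle h,\hat\mu-\mu(v)\rangle|\ge\tfrac18\big]\le2e^{-t/2048}.$$
With $t=\lfloor2048\log(2|\mathcal H|)\rfloor+1$, some realization $\hat\mu(v)$ has error less than $1/8$ for all $h\in\mathcal H$. By (3), the map $v\mapsto\hat\mu(v)$ is injective on $P$. Hence $|P|\le(2n+1)^t$. ∎

*Proof of Lemma 3.* Let $w,w'$ define two elements of $V_\lambda$, and put $u=w-w'$. Their $r^*$-norms agree, so for $i\in I_+$,
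$$D_i:=g_i(w)-g_i(w')=\theta_i\langle u,x_i\rangle\quad\text{with }\theta_i\in[0,1].$$
Take $\theta_i=0$ when $D_i=0$. If $\theta_i\le2^{-J}$, then
$$|D_i|\le2^{-J}|\langle u,x_i\rangle|\le2^{1-J}B.\tag{4}$$
These indices account for the second error term. Split the others into at most $2J$ nonempty groups, according to the sign of $D_i$ and the number $t\in\{2^{-1},\dots,2^{-J}\}$ with $t<\theta_i\le2t$.

*Step 1: each group has small spread.* Let $G$ be a group with $D_i>0$ and parameter $t$. For $i\in G$,
$$\langle w,x_i\rangle-\epsilon\lambda=g_i(w)\ge D_i>t\langle u,x_i\rangle>0.$$
So both $\langle w,x_i\rangle$ and $\langle w-tu,x_i\rangle$ exceed $\epsilon\lambda$. The vector $w-tu$ is a convex combination of $w$ and $w'$, so its $p$-norm is at most $1$ and its $r^*$-norm is at most $\lambda$. Hence $G\subseteq T_{w,w-tu}$, and
$$t\sum_j|u_j|\operatorname{dev}_j(G)\le\Psi.$$
Exchanging $w$ and $w'$ gives the same bound for groups with $D_i<0$.

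Define $f_j\in\mathbb R^{I_+}$ by $f_j(i)=\theta_i(x_{ij}-\bar x_{G,j})$ if $i$ is in a group $G$, and $f_j(i)=0$ otherwise. Summing over the groups,
$$\sum_j|u_j|\,\|f_j\|_2\le4J\Psi.\tag{5}$$

*Step 2: sparsification that preserves the group means.* Fix a closed orthant containing $u$. Let $Q$ be the set of $\tilde u$ in that orthant such that
$$\|\tilde u\|_1=\|u\|_1,\qquad\sum_j|\tilde u_j|\|f_j\|_2=\sum_j|u_j|\|f_j\|_2,\qquad\langle\tilde u-u,\bar x_G\rangle=0\ \text{ for all }G.$$
On the orthant these are at most $2J+2$ linear equations. So $Q$ is a bounded polytope containing $u$, and its vertices have at most $2J+2$ nonzero entries.

Write $u$ as the mean of a random vertex, and let $\hat u\in Q$ be the average of $k$ independent copies. By (5), $\|\sum_j\tilde u_jf_j\|_2\le4J\Psi$ on $Q$. By independence, some realization satisfies
$$\Big\|\sum_j(\hat u_j-u_j)f_j\Big\|_2\le\frac{4J\Psi}{\sqrt k}.\tag{6}$$
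Since $\langle\hat u-u,\bar x_G\rangle=0$, the coordinate $i\in G$ of the vector in (6) equals $\theta_i\langle\hat u-u,x_i\rangle$.

*Step 3: sign errors.* Let $h_i=\operatorname{sgn}\langle\hat u,x_i\rangle$, so that $h\in\mathcal H_{k(2J+2)}$. If $h_iD_i<0$, then $\langle\hat u,x_i\rangle\langle u,x_i\rangle\le0$, and so
$$|D_i|\le\theta_i|\langle\hat u-u,x_i\rangle|.$$
Combining this with (4) and (6) proves the lemma. ∎

**Completing the proof.** Assume $I_+\ne\emptyset$. Let $M=L+\Psi$ and $J=\lceil\log_2(128m(1+B/L))\rceil$. For $M/\sqrt m\le\delta\le M$, take $k=\lceil(256JM/\delta)^2\rceil$. Both error terms in Lemma 3 are then at most $\delta/64$.

Homogeneous halfspaces on $n$ fixed coordinates have VC dimension at most $n$. Sauer's lemma therefore gives $|\mathcal H_n|\le d^n(m+1)^n\le(2md)^n$. Apply Lemma 2 at the scales $\delta,2\delta,4\delta,\dots$ below $M$, and note that $N(V_\lambda,M)=1$. Summing the geometric series gives
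$$\log N(V_\lambda,\delta)\le CJ^3\log(2m)\log(2md)\,\frac{M^2}{\delta^2}.\tag{7}$$

Every $w$ with $\|w\|_p=1$ equals $tw_0$, where $1\le t<2$ and $\|w_0\|_{r^*}$ is a power of two in $(1/(2d),d]$. Let $V$ be the union of $\{0\}$ and the corresponding sets $V_\lambda$, of which there are at most $4d$. By homogeneity, $R_{I_+}\le2\operatorname{Rad}(V)$. The bound (7) also holds for $V$, with a larger constant. Applying (F4) with $a=M/\sqrt m$ yields
$$R_{I_+}\le CJ^{3/2}\log^{3/2}(2m)\sqrt{\log(2md)}\;M\le C\Lambda M.$$
Adding $R_{I_-}\le U(I_-)$ proves the upper bound. The argument used $L$ only as a positive upper bound on $\|g(w)\|_2$, which gives the last assertion of the theorem. ∎

## Appendix B. Special Norms [Proofs of Corollaries 1 and 2]

### B.1 Case $r=\infty$

Fix $s$. Apply Lemma 1 with $T=T_s$, where $v$ is the restriction of $s$ to a set of coordinates and $v'=s-v$. Then $z_i(v)+z_i(v')=z_i(s)>0$, and $b_i=\frac12\sum_j\xi_jA_{ij}(s)$ for arbitrary signs $\xi_j$. By (F2), $\Gamma_\infty\le42\sqrt2R\le60R$.

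Conversely, $L\le\Gamma_\infty$ by the triangle inequality. For $T=T_{s,s'}\subseteq T_s\cap T_{s'}\cap I_+$,
$$|s_j|\operatorname{dev}_j(T)\le\Big(\sum_{i\in T_s\cap I_+}A_{ij}(s)^2\Big)^{1/2},\tag{8}$$
and likewise for $s'$. Hence $\Psi\le2\Gamma_\infty$.

If $\|s\|_p=1$, then $I_-\subseteq T_s\cup T_{-s}$. With (2), this gives
$$\sum_j|s_j|\Big(\sum_{i\in I_-}x_{ij}^2\Big)^{1/2}\le2\Gamma_\infty+2\epsilon\|s\|_1\sqrt{|I_-|}\le4\Gamma_\infty.$$
By duality, (F3) and (2), $U(I_-)\le C\sqrt{\log(2d)}\,\Gamma_\infty$. Theorem 1 completes the proof. ∎

### B.2 Case $p=r=2$

Scale so that $\epsilon=1$. Both $R$ and $\Gamma_2$ are unchanged by passing to a subspace of dimension $\min(d,m+1)$ that contains the data. So assume $d\le m+1$. By (F2), Jensen's inequality and (2), the quantities $U(I_-)+L$ and $(\sum_{I_-}\|x_i\|_2^2)^{1/2}+L$ agree up to constants.

**Lower bound.** Fix a unit vector $s$ and $\delta\in(0,1]$, and let $T$ be the index set in the definition of $\Psi_2$. Apply Lemma 1 to the pairs $(s+u,s-u)$ with $u\perp s$ and $\|u\|_2\le\sqrt\delta$. Their norms are equal and at most $1+\delta$, so the hypotheses hold and $b_i=\langle u,x_i\rangle$. Writing $x_i^\perp$ for the component orthogonal to $s$, we get
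$$\delta\sum_{i\in T}\|x_i^\perp\|_2^2\le CR^2.$$
Now $\|x_i\|_2^2-1=\|x_i^\perp\|_2^2+g_i(s)(g_i(s)+2)$. Since $g_i(s)\ge\delta$ on $T$, we have $\delta g_i(s)(g_i(s)+2)\le3g_i(s)^2$. Hence $\Psi_2^2\le CR^2+3L^2\le C'R^2$.

**Upper bound.** Take $s\ne s'$ in the unit ball with $T=T_{s,s'}\ne\emptyset$. Put $v=(s+s')/2$, $u=(s-s')/2$, $\hat v=v/\|v\|_2$ and $\delta=\|u\|_2^2/2$. With $\lambda=\max(\|s\|_2,\|s'\|_2)\le1$, we have $\|v\|_2^2+\|u\|_2^2\le\lambda^2$. So for $i\in T$,
$$\langle\hat v,x_i\rangle>\lambda/\|v\|_2\ge(1-\|u\|_2^2)^{-1/2}\ge1+\delta.$$
It follows that
$$\sum_j\operatorname{dev}_j(T)^2\le\sum_{i\in T}\|x_i-\hat v\|_2^2\le\sum_{i\in T}(\|x_i\|_2^2-1).$$
Cauchy–Schwarz gives $\Psi\le2\sqrt2\,\Psi_2$.

It remains to remove $B/L$ from $\Lambda$. Since $L\ge B-1$, there is nothing to do if $B\ge2$. Suppose $B<2$, and put $a=\sqrt{3L}$. Only $\lambda=1$ is needed in Appendix A.2. A positive example active at a unit vector $w$ satisfies $\|x_i-w\|_2^2\le\|x_i\|_2^2-1\le a^2$. Consider unit vectors $w,w'$ in Lemma 3, with $u=w-w'$.

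- If $\|u\|_2\le4a$, then every $i$ with $D_i\ne0$ has $|\langle u,x_i\rangle|\le a\|u\|_2+\|u\|_2^2/2\le36L$. So $B$ can be replaced by $18L$ in (4).
- If $\|u\|_2>4a$, choose a positive example $l$ active at $w$, and set $h_i=1$ exactly when $\|x_i-x_l\|_2\le2a$. If there is no such $l$, set $h=-\mathbf 1$. This pattern is $1$ on the examples active at $w$ and $-1$ on those active at $w'$, so it has no sign errors.

Adding these $m+1$ patterns to $\mathcal H$ proves (7) with $J\le C\log(2m)$. Since $d\le m+1$, the resulting factor is $C\log^{7/2}(2m)$. ∎

## Appendix C. The Gap Exponent [Proof of Theorem 2]

Scale so that $\epsilon=1$.

### C.1 Upper Bounds

For $r\le3/2$, use $R\le\sup_w\|g(w)\|_1\le\sqrt m\,L$. Now let $r>3/2$ and $q=\min(r,2)$, so that $\alpha(r)=\frac3{2q}-\frac12$. We have $B=2$ and $L\ge1$.

Every $T$ satisfies $\|X_T^\top\|_{2,r}\le2|T|^{1/q}$. This follows from Minkowski's inequality if $r\ge2$, and from $\|\cdot\|_2\le\|\cdot\|_r$ if $r\le2$. By (F3) and (2),
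$$U(I_-)\le C\sqrt{\log(2d)}\,m^{1/q-1/2}L.$$
By Theorem 1, it suffices to prove $\Psi\le C_rm^{\alpha(r)}L$.

**Case $r<\infty$.** Let $n=|T_{s,s'}|\ge1$. By scaling both vectors, assume $\max(\|s\|_p,\|s'\|_p)=1$. Write $\|(s+s')/2\|_p=1-\tau$. The normalized midpoint has $g_i\ge\tau$ on $T_{s,s'}$, so $\tau\le L/\sqrt n$.

Uniform convexity of $\ell_p$ (Hanner, 1956) gives $\|s-s'\|_p\le C_r\tau^{1/\max(p,2)}=C_r\tau^{1/q^*}$. By Hölder's inequality and $L\ge1$,
$$\sum_j|s_j-s'_j|\operatorname{dev}_j(T_{s,s'})\le C_r(L/\sqrt n)^{1/q^*}n^{1/q}\le C_rn^{\alpha(r)}L.$$

**Case $r=\infty$.** Fix $\|s\|_1\le1$, let $T=T_s\cap I_+$, and put $a_{ij}=\operatorname{sgn}(s_j)x_{ij}-1\in[-3,1]$. Testing $w=\pm e_j$ shows that $\sum_{i\in T}(a_{ij})_+\le L\sqrt m$. Since $\sum_j|s_j|a_{ij}>0$ on $T$,
$$\sum_j|s_j|\sum_{i\in T}|a_{ij}|\le2L\sqrt m.$$
Using $a_{ij}^2\le3|a_{ij}|$ and Cauchy–Schwarz,
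$$\sum_j|s_j|\Big(\sum_{i\in T}a_{ij}^2\Big)^{1/2}\le(6L\sqrt m)^{1/2}.$$
By (8) and $L\ge1$, $\Psi\le Cm^{1/4}L$.

### C.2 Lower Bounds

For $m\le4$, (1) suffices. Otherwise we construct $n=m-1$ positive examples of norm at most $2$, and then append the example $(2e_1,+1)$. This last step increases $L$ by at most $1$ and does not decrease $R$. For the first $n$ examples, duality gives
$$L=\sup_{a\ge0,\ \|a\|_2=1}\Big(\Big\|\sum_ia_ix_i\Big\|_r-\|a\|_1\Big)_+,\tag{9}$$
where $1\le\|a\|_1\le\sqrt n$.

**Case $1\le r\le2$.** In $\mathbb R^{n+1}$, take
$$x_i=(1+\gamma)e_0+\tfrac12e_i,\qquad\gamma=\tfrac12\max(n^{-1/2},n^{1-r}).$$
Hölder's inequality gives $\|a\|_r^r\le\|a\|_1^{2-r}$. Using $(P^r+Q^r)^{1/r}\le P+Q^r/P^{r-1}$ in (9), we get
$$L\le\gamma\sqrt n+\max(1,n^{3/2-r})=3\gamma\sqrt n.$$
Thus $L+1\le5\gamma\sqrt n$.

Take $s=e_0/2$ and $s'=(e_0+t\sum_{i=1}^ne_i)/2$, with $t=(\gamma/n)^{1/p}$. Their norms are at most $(1+\gamma)^{1/p}/2$, and their inner products with each $x_i$ are at least $(1+\gamma)/2$. So $T_{s,s'}=[n]$. Each coordinate $j\ge1$ has $\operatorname{dev}_j\ge1/4$, so $\Psi\ge tn/8$. Therefore
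$$\frac{\Psi}{L+1}\ge\frac1{40}\gamma^{-1/r}n^{1/r-1/2}\ge\frac{n^{\alpha(r)}}{40}.$$

**Case $2<r<\infty$.** Let $d\le2m$ be the least power of two that is at least $n+2$. Let $\mathbf 1,\chi_1,\dots,\chi_{n+1}$ be distinct rows of a $d\times d$ Hadamard matrix, and take
$$x_i=(1+\gamma)d^{-1/r}(\mathbf 1+\chi_i/r),\qquad\gamma=\frac1{4\sqrt n}.$$
The entries of $f=\sum_ia_i\chi_i/\|a\|_1$ lie in $[-1,1]$, with mean $0$ and mean square $\|a\|_1^{-2}$. Since $(1+t/r)^r\le1+t+t^2$ on $[-1,1]$,
$$\Big\|\sum_ia_ix_i\Big\|_r\le(1+\gamma)\big(\|a\|_1+\|a\|_1^{-1}\big).$$
So $L\le2$.

Take $s,s'=\frac12d^{-1/p}(\mathbf 1\pm\sqrt\gamma\,\chi_{n+1})$. As $p\le2$, their norms are at most $\frac12\sqrt{1+\gamma}$. Their inner products with each $x_i$ equal $\frac12(1+\gamma)$, so $T_{s,s'}=[n]$. The numbers $\mu_j=\frac1n\sum_{i\le n}\chi_i(j)$ have mean square $1/n$, and
$$\operatorname{dev}_j([n])\ge r^{-1}d^{-1/r}\sqrt n\,(1-\mu_j^2).$$
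Hence $\Psi\ge\sqrt{\gamma n}\,(1-1/n)/r\ge n^{1/4}/(4r)$.

**Case $r=\infty$.** Let $d=\lfloor\sqrt n\rfloor\ge2$ and $\gamma=3/(2d)$. Take $x_i=(1+\gamma)\mathbf 1-e_{j(i)}$, with each value of $j(i)$ used at least $d$ times. Then $g_i\le\gamma$ on the unit ball, so $L\le3$. The vector $s=\mathbf 1/d$ activates every example, and $|A_{i,j(i)}(s)|=(1-\gamma)/d\ge1/(4d)$. Hence $\Gamma_\infty\ge\sqrt d/4$.

In each case, Theorem 1 or Corollary 1 gives $R\ge c_rm^{\alpha(r)}L$ for the completed sample. ∎

## Appendix D. Hardness of Approximation [Proof of Theorem 3]

We encode independent sets by a signed adjacency matrix, as Tan (2008) does for weighted bicliques. Given a graph on $[m]$ with independence number $\nu$, set $x_{ii}=2$, set $x_{ij}=0$ if $ij$ is an edge, and set $x_{ij}=1$ otherwise. With $\epsilon=1$ and positive labels,
$$z_i(w)\le|w_i|-\sum_{j\sim i}|w_j|,$$
with equality for $w\ge0$. Two adjacent vertices cannot both be active, so $|T_w|\le\nu$. For $\|w\|_p\le1$ it follows that
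$$\sum_ig_i(w)\le\sum_{i\in T_w}|w_i|\le\nu^{1/p^*}.$$

Conversely, fix a maximum independent set $A$. Let $w$ equal $\nu^{-1/p}$ on $\{i\in A:\sigma_i=1\}$ and $0$ elsewhere. Then $g(w)=w$, and so
$$\tfrac12\nu^{1/p^*}\le R\le\nu^{1/p^*}.$$
An algorithm as in the theorem would approximate $\nu$ within a factor $2^{p^*}m^{1-\eta p^*}$. For every fixed $\eta'>0$, approximating $\nu$ within $m^{1-\eta'}$ is NP-hard (Zuckerman, 2007). ∎

## Appendix E. Necessity of the Logarithmic Factors

Both examples use $p=1$, $r=\infty$, $\epsilon=1$ and positive labels.

**The dimension.** Let $d=2^m$, and let the vectors $(x_{ij})_{i\le m}$ range over $\{1,2\}^m$. Coordinate vectors $w$ give $R\ge m/2$. On the other hand, $L=\sqrt m$, $\Psi\le\sqrt m$ and $B/L\le2$. So $R\ge\frac14\sqrt{\log_2d}\,(L+\Psi)$, and the exponent of $\log d$ in $\Lambda$ is optimal.

**The ratio $B/L$.** Let $m=n^2$, $d=n+1$ and $\beta=2^{-n}$. For $j,k\in[n]$, take
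$$x_{(j,k)}=\mathbf 1+\beta(e_0-2^ke_j).$$
For $w\ge0$ we have $z_{(j,k)}(w)=\beta(w_0-2^kw_j)$. Fix $w_0=1/2$ and choose each $w_j\in\{0,1/(2n)\}$ separately. This choice switches at least $n/2$ outputs in block $j$ between $\beta/2$ and $0$. By (F2), $R\ge\beta n^{3/2}/8$.

Now fix $\|s\|_1\le1$ with $T_s\ne\emptyset$. Among the terms $A_{il}(s)$, only $A_{i0}(s)$ can be positive, and it is at most $\beta$. So on an active example the negative terms have total magnitude at most $\beta$. There are three kinds of contribution to $\Gamma_\infty$.

- If $s_l<0$, then $|s_l|\le|A_{il}(s)|\le3|s_l|$ for all $i$. These coordinates together contribute at most $3\beta n$.
- If $s_0\ge0$, coordinate $0$ contributes at most $\beta n$.
- If $l\ge1$ and $s_l\ge0$, the nonzero active terms belong to a geometric sequence of ratio $2$ and are bounded by $\beta$ in magnitude. Each such coordinate contributes at most $2\beta$.

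Hence $L+\Psi\le3\Gamma_\infty\le18\beta n$, and $R\ge c\,m^{1/4}(L+\Psi)$. So $\Lambda$ cannot in general be replaced by a power of $\log(2md)$ alone.
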